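# Emergent Memories on Almost Round Spheres: Curvature, Kissing Numbers, and Critical Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An arbitrarily small change of metric can give an associative memory doubly exponentially many new states. We study the geodesic and volume-corrected Epanechnikov energies of Balasubramanian and Shi, whose designed banks have up to $2^{m+1}-1$ memories in dimension $m$. On the round sphere, isolated patterns at small bandwidth create at most $2^{O(m^2)}$ memories each. We construct metrics arbitrarily $C^\infty$-close to the round one on which they create $2^{2^{0.207m}}$ each, for large $m$ and for both energies. We also determine the optimal growth over all manifolds: up to polynomial factors in $m$, the logarithm of the number of memories per pattern is the kissing number. In fixed dimension we find two thresholds. On a fixed manifold of dimension at most three, $N$ patterns have $O(N^3)$ memories at small bandwidth, while a single almost round four-sphere allows $2^{N/2}/N$. If only curvature and injectivity radius are controlled, exponential counts begin in dimension three, with curvature arbitrarily close to $-1$ and every original retained.

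## 1 Introduction

An Epanechnikov associative memory places a truncated paraboloid at each of $N$ patterns and recalls by climbing their sum (Hoover et al., 2025). Where supports overlap, the sum can have further maxima, called emergent memories. Balasubramanian and Shi (2026), cited below as BS, carried this model to Riemannian manifolds of dimension $m$. Under convexity conditions they showed that each nonempty subset of patterns yields at most one memory. They attained the resulting bound $2^N-1$ for $N\le m+1$ with a tangent simplex. On round spheres they proved an upper bound of order $N^{m+1}$.

Curvature enters the simplex construction only as an error term, and the spherical bound uses the exact description of caps by hyperplanes. This leaves open how many memories curvature itself can create. Small balls are almost Euclidean, so one might expect the spherical count to persist on every manifold at small bandwidth. We show that it does not.

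Our construction starts from a bank in which many subsets have the same mean, lying on many support boundaries at once. We then perturb the metric between the patterns and this mean. Seen from different nearby points, a pattern appears at slightly different positions. Choosing these positions at successively finer scales turns the common mean into exponentially many nondegenerate memories.

We make three contributions.

- **A kissing-number law under exact storage.** Let $\kappa_m$ be the kissing number of $\mathbb R^m$. At small bandwidth, isolated patterns create at most $\exp(O(m\kappa_m))$ memories each on any manifold. Almost round spheres attain $\exp(\Omega(\kappa_m/m^3))$. Both bounds hold for both energies (Section 3, Theorem 1).
- **Two critical dimensions.** On a fixed manifold at small bandwidth, counts exponential in $N$ are possible exactly when $m\ge4$. Under curvature and injectivity bounds alone, they are possible for $m=3$ but not on surfaces (Section 4, Theorems 3 and 4).
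- **A perturbation principle.** We give conditions under which an arbitrarily small smooth change of metric creates $\binom{2\ell}{\ell}$ memories from $2\ell$ blocks of patterns (Section 5, Proposition 6).

Appendix A discusses earlier work and credits the ideas we borrow. Appendices B–E contain the proofs.

## 2 Intrinsic memories and the regular regime

**Model.** Throughout, $(\mathcal M,g)$ is a smooth, closed, connected Riemannian manifold of dimension $m$, and $0<h<\operatorname{inj}(g)$ is the bandwidth. A *bank* is a set of $N$ distinct patterns $\xi_1,\dots,\xi_N$. Let $\theta_\xi(x)$ be the Jacobian of $\exp_\xi$ at $\log_\xi x$. The untruncated kernels are
$$
k_{\rm geo}(x,\xi)=1-\frac{d(x,\xi)^2}{h^2},\qquad k_{\rm vc}(x,\xi)=\frac{k_{\rm geo}(x,\xi)}{\theta_\xi(x)}.
$$
Write $A(x)=\{i:d(x,\xi_i)<h\}$ for the active set. For $T\in\{{\rm geo},{\rm vc}\}$ and $\epsilon\ge0$, the score and energy are
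$$
S_T(x)=\epsilon+\sum_{i\in A(x)}k_T(x,\xi_i),\qquad E_T=-\frac{h^2}{2}\log S_T .
$$

**Memories and isolation.** As in BS, a *memory* is a critical point near which $E_T$ is $C^2$ and at which its Hessian is positive definite. It is *$\eta$-novel* if every pattern is at least $\eta$ away. We write $N^T_{\rm tot}$ for the number of memories. A bank is *isolated* if all its pairwise distances exceed $h$.

**Regular bandwidths.** Call $(g,h)$ *geo-regular* if $4h<\operatorname{inj}(g)$ and $\operatorname{Hess}_xk_{\rm geo}\prec0$ whenever $d(x,\xi)\le3h$. Call it *vc-regular* if also $\operatorname{Hess}_xk_{\rm vc}\prec0$ whenever $d(x,\xi)\le h$. Balls of radius $h$ are then strongly convex, so the convexity hypotheses of BS hold. Regularity is an open condition on $g$ in the $C^\infty$ topology, because the injectivity radius depends continuously on the metric (Ehrlich, 1974; Sakai, 1983).

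We use three results of BS.

- **(F1)** On a fixed manifold, every sufficiently small $h$ is regular for both energies (their Appendix G).
- **(F2)** If $(g,h)$ is $T$-regular, the memories are exactly the critical points of $S_T$ that have a nonempty active set and lie on no support boundary. Distinct memories have distinct active sets (their Theorem 3). In particular, every pattern of an isolated bank is a memory.
- **(F3)** On the round sphere at small $h$, $N^T_{\rm tot}\le\sum_{j=1}^{m+1}\binom Nj$ (their Appendix L).

## 3 Emergence with exact storage: the kissing-number law

Distant banks do not interact, so we count memories per pattern. Define the *emergence ratio*
$$
\mathcal R_T(\mathcal M,g)=\limsup_{h\to0}\ \sup_{\text{isolated banks}}\frac{N^T_{\rm tot}}{N}.
$$
The simplex of BS gives $\mathcal R_T\ge(2^{m+1}-1)/(m+1)$.

The kissing number $\kappa_m$ is the largest number of unit vectors in $\mathbb R^m$ with pairwise distances at least one. The Chabauty–Shannon–Wyner bound gives $\kappa_m\ge(2/\sqrt3)^m\ge2^{0.2075m}$ for large $m$ (Wyner, 1965).

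**Theorem 1 (The kissing-number law).**

**(a) Upper bounds.** For both energies, every closed $m$-manifold satisfies $\mathcal R_T\le6^{m\kappa_m}$. The round sphere satisfies $\mathcal R_T\le6^{m(m+1)}$.

**(b) Almost round spheres.** There are absolute constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$ and $0<\tau<1$, every $C^\infty$ neighborhood of the round metric on $S^m$ contains a metric $g$ such that
$$
\mathcal R_T(S^m,g)\ge\exp(c\,\kappa_m/m^3),\qquad T\in\{{\rm geo},{\rm vc}\}.
$$
The banks used have at most $\kappa_m+1$ patterns, and only $\tau h$-novel memories are counted.

Consequently,
$$
\log\log\sup_{(\mathcal M,g)}\mathcal R_T(\mathcal M,g)=\log\kappa_m+O(\log m),
$$
and the supremum exceeds $2^{2^{0.207m}}$ for large $m$.

**Why the kissing number appears.** Isolated patterns active at one point are seen from it at mutual angles of at least about $60^\circ$. So roughly $\kappa_m$ of them can be active together. On the round sphere, (F3) allows very few of their subsets to give memories. After a perturbation, exponentially many can.

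A simpler bank keeps the count exponential in $N$ itself and leaves room for retrieval.

**Proposition 2 (Exponential counts for exponentially large banks).** Let $3\le\ell\le\frac12e^{(m-2)/64}$ and $N=4\ell+1$. Fix $T$ and $0<\tau<1$. For every small $h$, there are metrics arbitrarily $C^\infty$-close to the round one on $S^m$ for which some bank of $N$ patterns has pairwise distances above $1.2h$ and at least $2^{N/2}/N$ memories that are $\tau h$-novel.

Thus the subset bound $2^N-1$ has the right exponential order for $N$ up to $e^{\Omega(m)}$, far beyond $m+1$. The novelty radius can be any fraction of $h$, compared with $\tau<1/\sqrt2$ for the simplex, and no memory is $h$-novel. A query within $h/5$ of an original activates only that pattern, so one geodesic mean-shift step recalls it.

## 4 Emergence in fixed dimension: polynomial versus exponential counts

We now fix $m$, let $N$ grow, and allow banks that are not isolated.

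**Theorem 3 (On a fixed manifold, the critical dimension is four).**

**(a)** If $m\le3$, there is $h_0=h_0(\mathcal M,g)>0$ such that $N^T_{\rm tot}\le3N^3$ for both energies, every $h<h_0$, and every bank.

**(b)** If $m\ge4$, every $C^\infty$ neighborhood of the round metric on $S^m$ contains a metric with the following property. For each $T$ and each $N=4\ell+1$ with $\ell\ge1$, there are arbitrarily small bandwidths at which some bank of $N$ patterns has $N^T_{\rm tot}\ge2^{N/2}/N$.

By Theorem 1(a), the banks in (b) cannot be isolated when $N$ is large. Negative curvature at a larger bandwidth removes this obstruction.

**Theorem 4 (Under curvature bounds, the critical dimension is three).**

**(a)** On any surface, $N^T_{\rm tot}\le4N^2$ whenever $(g,h)$ is $T$-regular.

**(b)** Fix $0<\delta\le1/2$ and $0<\tau<1$. For every $h>0$ and $\ell\ge1$, there is a closed three-manifold with sectional curvatures in $[-1-\delta,-1+\delta]$ and injectivity radius above $10h+10$ on which a bank of $N=9\ell$ patterns has at least
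$$
\binom{2\ell}{\ell}\ge\frac{2^{2N/9}}{N}
$$
geodesic memories that are $\tau h$-novel. The bank is isolated if $h\ge C\log N$, where $C$ depends only on $\delta$ and $\tau$.

**What dimension three requires.** The examples in (b) are geo-regular by Hessian comparison. Taking $h$ small shows that the threshold $h_0$ in Theorem 3(a) cannot be bounded below using curvature and injectivity bounds alone.

The order $\log N$ is also necessary. By Bishop–Gromov comparison, at most $e^{O(1+h)}$ patterns of an isolated bank lie within $2h$ of a given one. Fact (F2) then gives $N^{\rm geo}_{\rm tot}\le N2^{e^{O(1+h)}}$.

## 5 The mechanism: apparent positions and switchboards

The first ingredient moves a pattern independently for finitely many observers. It also reproduces the volume density, which lets us treat both energies together.

**Lemma 5 (Apparent positions).** Let $x_1,\dots,x_L$ be distinct points at distance $h<\operatorname{inj}(g)$ from $\xi$. Let $U$ be an open set containing the midpoints of the segments $[\xi,x_l]$, whose closure contains neither $\xi$ nor any $x_l$. There are neighborhoods $O_l$ of $x_l$ such that every $\zeta=(\zeta_1,\dots,\zeta_L)$ sufficiently near $(\xi,\dots,\xi)$ admits a smooth metric $g_\zeta$, equal to $g$ outside $U$, with
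$$
d^{g_\zeta}(x,\xi)=d^g(x,\zeta_l),\qquad\theta^{g_\zeta}_\xi(x)=\theta^g_{\zeta_l}(x)\qquad(x\in O_l).
$$
Moreover, $g_\zeta\to g$ in $C^\infty$ as $\zeta\to(\xi,\dots,\xi)$.

**Switchboards.** Suppose that $(g,h)$ is $T$-regular and that $k_T(x,\xi)=k(d(x,\xi))$ depends only on distance. This always holds for the geodesic kernel, and it holds for the corrected kernel on a round sphere. The *pull* of $\xi$ at $x$ is
$$
F(x,\xi)=\operatorname{grad}_xk_T(x,\xi)=w(d(x,\xi))\,\frac{\log_x\xi}{d(x,\xi)},\qquad w=-k'.
$$
By regularity, $w$ is positive and strictly increasing on $(0,h]$.

Take an embedded unit-speed arc $\gamma$ through $x_0=\gamma(0)$, and a bank partitioned into blocks $P_1,\dots,P_{2\ell}$ of *switches* and a set $Z$ of *anchors*. We call these data a *switchboard of order $\ell$* if:

- **(S1)** Every switch is at distance exactly $h$ from every point of $\gamma$. Every anchor $z$ satisfies $0<d(x_0,z)<h$.
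- **(S2)** The total pull $V(t)=\sum_{\xi\in P_j}F(\gamma(t),\xi)$ does not depend on $j$.
- **(S3)** The anchors balance $\ell$ blocks: $\ell V(0)+\sum_{z\in Z}F(x_0,z)=0$.
- **(S4)** The directions from $x_0$ to the patterns are distinct, and each block contains two linearly independent directions.

**Proposition 6 (Splitting a switchboard).** Given a switchboard of order $\ell$, there are metrics arbitrarily $C^\infty$-close to $g$, and equal to $g$ outside $B_h(x_0)$, for which the same bank has at least $\binom{2\ell}{\ell}$ memories of $E_T$ in any prescribed neighborhood of $x_0$.

**Why the count multiplies.** Any $\ell$ blocks balance the anchors at $x_0$. We shift the first block so that it is inactive at $x_0$, but active and balanced slightly farther along $\gamma$. Lemma 5 lets us repeat this with the second block near each of the two points, at a much smaller scale. After $2\ell$ rounds, every choice of $\ell$ blocks has its own balance point.

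## 6 Summary and limitations

With isolated patterns at small bandwidth, the optimal number of memories per pattern is doubly exponential in the dimension and governed by the kissing number. A polynomial bound in $N$ holds on every fixed manifold at small bandwidth only up to dimension three.

The exponents in Theorem 1 differ by a factor of order $m^4$. We do not claim that the constants $1/2$ and $2/9$ are optimal, and Theorem 4(b) covers only the geodesic energy. Our metrics are designed together with the banks, so the results do not describe random data. The new memories are far from the originals but very close to one another. Such crowding is unavoidable at small bandwidth, since a ball of radius $h$ holds only $O(1/r)^m$ points at mutual distance $rh$.

## Appendix A. Related work and positioning

**Counting memories and modes.** Hoover et al. (2025) described Euclidean emergent memories as subset centroids and counted them for grids. The closest earlier results are the simplex construction and spherical bound of BS. Wu et al. (2026) obtain a hyperbolic capacity that they call double-exponential. It counts stored patterns and is singly exponential in the dimension, with a rate exponential in a radius. Améndola et al. (2020) study extremal mode counts for Gaussian mixtures. Van Dessel and Glineur (2025) exhibit exponentially many local minima for sums of minima of convex functions, in dimension at least the number of summands.

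**Set systems of geodesic balls.** Do et al. (2026) show that small balls in constant curvature have VC-dimension $m+1$. They also show that for $m\ge3$ a conformal change can make the VC-dimension of balls arbitrarily large. That result concerns which sets are cut out by balls. A memory further requires the balance point of a subset to lie in that subset's own cell. We meet this requirement for exponentially many subsets at once, with almost constant curvature.

**Borrowed ideas.** The spherical switchboard is a version of Lenz's orthogonal-circle configuration for unit distances. The fact that three unit spheres in $\mathbb R^3$ share at most two points comes from the same subject; see Erdős (1960) for both. Perturbing a metric along chosen geodesics is classical (Klingenberg and Takens, 1972). Kaloshin (2000) similarly turns a degenerate orbit into many nondegenerate ones by a small smooth perturbation. Slicing and projecting a spherical code is a standard step in packing bounds (Kabatiansky and Levenshtein, 1978).

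## Appendix B. Proofs of the perturbation results

We use the standard fact that the integral curves of a unit-length gradient field are geodesics.

**Proof of Lemma 5.** Fix $h<R<R'<\operatorname{inj}(g)$ and use normal coordinates $v$ at $\xi$. Choose $0<a<h/2<b<h$ and disjoint open cones $W_l\ni x_l$ such that the closure of $W_l\cap\{a\le|v|\le b\}$ lies in $U$. Choose $a<a'<b'<b$ and a smooth $\chi=\chi(|v|)\in[0,1]$ that vanishes for $|v|\le a'$ and equals one for $|v|\ge b'$.

Let $\Psi_l$ be parallel transport from $\xi$ to $\zeta_l$ followed by $\exp_{\zeta_l}$. In our coordinates, $\Psi_l\to\mathrm{id}$ in $C^\infty$ on $\{|v|\le R'\}$ as $\zeta_l\to\xi$. Put
$$
\Phi_l=(1-\chi)\,\mathrm{id}+\chi\Psi_l,\qquad G_l=(1-\chi)\,g+\chi\,\Psi_l^*g .
$$
By the Gauss lemma, both $g$ and $\Psi_l^*g$ satisfy $G(v/|v|,\cdot)=d|v|$. This identity is affine in $G$, so $G_l$ satisfies it too. Rays from the origin are therefore $G_l$-geodesics.

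For $\zeta_l$ near $\xi$, the map $\Phi_l$ is an embedding whose image contains $\{|v|\le R\}$. On that ball, $\hat g_l=(\Phi_l)_*G_l$ tends to $g$ in $C^\infty$. It equals $g$ on the images of $\{|v|<a'\}$ and $\{|v|>b'\}$, and hence outside $\{a<|v|<b\}$.

Let $\psi_l$ be a smooth function of direction, supported in $W_l$ and equal to one near the direction of $x_l$. Define
$$
g_\zeta=g+\sum_l\psi_l\,(\hat g_l-g).
$$
This metric equals $g$ outside $U$ and tends to $g$ in $C^\infty$.

Fix a sufficiently small coordinate ball $O_l'$ about $x_l$, with closure disjoint from $\overline U$. For $v\in O_l'$ and $\zeta$ near $(\xi,\dots,\xi)$, the curve $t\mapsto\Phi_l(tv)$, $0\le t\le1$, stays in an open set where $g_\zeta=\hat g_l$. It is therefore the $g_\zeta$-geodesic with initial velocity $v$. Hence $\exp^{g_\zeta}_\xi=\Psi_l$ on $O_l'$.

For $\zeta$ close enough, $\Psi_l(O_l')$ contains the concentric ball $O_l$ of half the radius, and $\operatorname{inj}(g_\zeta)>R$. The distance identity follows. The metrics $g_\zeta$ and $g$ agree at $\xi$ and on $O_l$, and parallel transport is an isometry. So the Jacobians agree as well. ∎

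**Proof of Proposition 6.**

*Separating the perturbations.* By (S4), the segments from $x_0$ to the patterns meet only at $x_0$. For each switch $\xi$, choose a small ball $U_\xi\subset B_h(x_0)$ about the midpoint of $[x_0,\xi]$. Require their closures to be pairwise disjoint and to avoid $x_0$, all patterns, and all the other segments.

Choose a closed ball $O$ about $x_0$, inside the prescribed neighborhood and disjoint from these closures. Make it so small that, for $x\in O$, each segment $[x,\xi]$ avoids $\overline{U_{\xi'}}$ for $\xi'\ne\xi$ and, if $\xi$ is a switch, has its midpoint in $U_\xi$. Shorten $\gamma$ to an open arc in the interior of $O$ along which the anchors remain active and each block keeps two independent directions.

We will choose tensors $\sigma_\xi$ vanishing outside $U_\xi$ and set $g'=g+\sum_\xi\sigma_\xi$. Put $\sigma_z=0$ for anchors. Suppose all these tensors lie in a small enough $C^\infty$ neighborhood of zero. Then $g'$ is $T$-regular and as close to $g$ as required. Also, the $(g+\sigma_\xi)$-segment from any $x\in O$ to $\xi$ still avoids the other closed balls, so it is the minimizing $g'$-segment. Thus **on $O$, the distance to $\xi$ and the kernel of $\xi$ are the same for $g'$ as for $g+\sigma_\xi$.** We may therefore choose the tensors one block at a time.

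*The induction.* Once the tensors for $P_i$ are chosen, let $V_i(t)$ be the new total pull of that block at $\gamma(t)$. For a set $I$ of treated blocks, put
$$
R_I(t)=\ell V(t)+\sum_{z\in Z}F(\gamma(t),z)+\sum_{i\in I}\bigl(V_i(t)-V(t)\bigr).
$$
After treating $j$ blocks, we will have distinct parameters $t_I$, one for each $I\subseteq\{1,\dots,j\}$, such that:

1. $R_I(t_I)=0$ and $\langle D_tR_I(t_I),\gamma'(t_I)\rangle<0$.
2. For $i\le j$, the distance from $\gamma(t_I)$ to each pattern of $P_i$ is less than $h$ if $i\in I$, and greater than $h$ otherwise.

For $j=0$, take $t_\varnothing=0$. By (S2), $R_\varnothing$ is the restriction to $\gamma$ of the gradient of a sum of kernels with negative definite Hessians. Together with (S3), this gives property 1.

*Choosing apparent positions.* Let $P=P_{j+1}$ and fix $I\subseteq\{1,\dots,j\}$. For $s$ near zero, write
$$
x_s=\gamma(t_I+s),\qquad e_s=\gamma'(t_I+s),\qquad W_s=V(t_I+s)-R_I(t_I+s).
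$$
By (S1), the direction from $x_s$ to each switch is perpendicular to $e_s$. Hence $V(t_I+s)\perp e_s$, and property 1 gives
$$
\alpha_s:=\frac{\langle W_s,e_s\rangle}{|P|\,w(h-s^3)}=\lambda s+O(s^2)\qquad\text{for some }\lambda>0.
$$
Let $W_s^\perp$ be the component of $W_s$ in $e_s^\perp$. We seek unit vectors $n_\xi(s)\in e_s^\perp$ with
$$
\sum_{\xi\in P}n_\xi(s)=\frac{W_s^\perp}{w(h-s^3)\sqrt{1-\alpha_s^2}}. \tag{B.1}
$$
At $s=0$, the true directions to the switches solve (B.1). Two of them are independent, so their tangent hyperplanes to the unit sphere span $e_0^\perp$. The sum map on the product of unit spheres is thus a submersion at this solution. In a smooth frame along $\gamma$, the implicit function theorem gives a smooth family $n_\xi(s)$ extending it.

Define
$$
\zeta_{\xi,I}(s)=\exp_{x_s}\Bigl((h-s^3)\bigl(\alpha_se_s+\sqrt{1-\alpha_s^2}\;n_\xi(s)\bigr)\Bigr),
$$
using the metric $g$. Then $\zeta_{\xi,I}(0)=\xi$, and
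$$
d(x_s,\zeta_{\xi,I}(s))=h-s^3,\qquad\sum_{\xi\in P}F(x_s,\zeta_{\xi,I}(s))=W_s. \tag{B.2}
$$

*The old point does not see the block.* Put $f(t,s)=d(\gamma(t_I+t),\zeta_{\xi,I}(s))-h$. This function is smooth, and $f(t,0)=0$ by (S1). Hence $\partial_t^2f=O(s)$. Also $f(s,s)=-s^3$, and the first variation formula gives $\partial_tf(s,s)=-\alpha_s$. Taylor expansion in $t$ yields
$$
f(0,s)=-s^3+s\alpha_s+O(s^3)=\lambda s^2+O(s^3)>0 \tag{B.3}
$$
for small $s>0$.

*Completing the step.* For each $\xi\in P$, apply Lemma 5 to $g$, the set $U_\xi$, the $2^j$ points $\gamma(t_I)$, and the positions $\zeta_{\xi,I}(s)$. This defines $\sigma_\xi$, which tends to zero in $C^\infty$ as $s\to0$. Keep every $t_I$ and set $t_{I\cup\{j+1\}}=t_I+s$.

For small $s>0$, all the parameters are distinct, and each new point lies in the corresponding neighborhood from Lemma 5. Property 2 holds for block $j+1$ by (B.2) and (B.3), and for earlier blocks by continuity. Equation (B.2) gives $R_{I\cup\{j+1\}}(t_I+s)=0$. Finally, $V_{j+1}\to V$ in $C^1$ near each $t_I$, so the strict inequality in property 1 persists. Fixing one sufficiently small $s$ completes the step.

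*Counting.* After $2\ell$ steps, take $I$ with $|I|=\ell$. The point $\gamma(t_I)$ lies on no support boundary, and its active patterns are $Z\cup\bigcup_{i\in I}P_i$. Its score gradient is $R_I(t_I)=0$. By (F2), these $\binom{2\ell}{\ell}$ points are memories. ∎

## Appendix C. Balanced codes and the spherical construction

A *balanced code* with parameters $(\ell,b,\rho)$ consists of $2\ell$ blocks of $b$ unit vectors in $\mathbb R^{m-2}$. Each block must sum to zero, and all $2\ell b$ vectors must have pairwise distances at least $\rho>0$.

**Lemma C.1 (From codes to memories).** Fix a balanced code, an energy $T$, a number $0<\tau<1$, and
$$
\rho'<\min\Bigl\{\rho\sqrt{1-(\ell b)^{-2}},\ \sqrt{1+\tau^2}\Bigr\}.
$$
For every small $h$, there are metrics on $S^m$, arbitrarily $C^\infty$-close to the round one, for which a bank of $2\ell b+1$ patterns has pairwise distances above $\rho'h$ and at least $\binom{2\ell}{\ell}$ memories that are $\tau h$-novel. The bank and the change of metric lie in one closed round ball of radius $h$.

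**Proof.** Write $\mathbb R^{m+1}=\mathbb R\oplus\mathbb R^2\oplus\mathbb R^{m-2}$ and $o=(1,0,0)$. Put $a=(1+\tau)h/2$, and define $s,r\in(0,h)$ by
$$
\tan s=\frac{w(a)}{w(h)}\cdot\frac{\tan h}{\ell b},\qquad\cos r\cos s=\cos h .
$$
Let $\gamma$ be an arc of the circle $\{(\cos s,\,\omega\sin s,\,0):\omega\in S^1\}$. Each code vector $u$ gives a switch $\xi_u=(\cos r,\,0,\,u\sin r)$. Place one anchor $z$ on the geodesic from $o$ through $x_0=\gamma(0)$, at distance $a$ beyond $x_0$.

Every $x\in\gamma$ has $\langle x,\xi_u\rangle=\cos h$, which gives (S1). The unit directions from $x$ to $\xi_u$ and to $o$ are
$$
\frac{\xi_u-x\cos h}{\sin h}\qquad\text{and}\qquad\nu=\frac{o-x\cos s}{\sin s}.
$$
Each block of code vectors sums to zero, so each block of switches has total pull
$$
b\,w(h)\,\frac{\tan s}{\tan h}\,\nu .
$$
This gives (S2). The anchor pulls with $-w(a)\nu$ at $x_0$, so our choice of $s$ gives (S3). The switch directions are distinct and all have positive inner product with $\nu$, while the anchor direction is $-\nu$. This gives (S4).

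Since $w(a)<w(h)$,
$$
\sin^2r=\sin^2h-\cos^2h\tan^2s\ge\bigl(1-(\ell b)^{-2}\bigr)\sin^2h .
$$
Two switches are at distance at least $\rho\sin r$. For the anchor,
$$
\cos d(z,\xi_u)=\cos r\cos(s+a)\le\cos h\cos a ,
$$
so $d(z,\xi_u)\ge(\sqrt{1+\tau^2}-o(1))h$. Thus all pairwise distances exceed $\rho'h$ for small $h$. Every pattern is also at distance at least $a>\tau h$ from $x_0$. These strict inequalities survive small perturbations, and Proposition 6 completes the proof. ∎

For unit vectors $u,u'$ and $0<r\le r'\le R$, expansion gives
$$
\begin{aligned}
|ru-r'u'|^2&=r'^2+r(r-r')+rr'\bigl(|u-u'|^2-1\bigr)\\
&\le R^2+rr'\bigl(|u-u'|^2-1\bigr).
\end{aligned} \tag{C.1}
$$

**Lemma C.2 (From kissing configurations to codes).** There is an absolute $c_1>0$ such that, for large $m$, a balanced code exists with
$$
b=(960m)^2,\qquad\rho=1+\frac1{6m},\qquad\ell\ge\frac{c_1\kappa_m}{m^3},\qquad2\ell b\le\kappa_m .
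$$

**Proof.**

*Removing two coordinates.* Rotate a kissing configuration of size $\kappa_m$ uniformly at random. Keep the points $x$ for which $\sqrt m\,(x_1,x_2)$ lies in the disc of radius $1/2$ about $(5/2,0)$. This vector converges in law to a standard Gaussian. So for large $m$, some rotation keeps at least $c_0\kappa_m$ points, with $c_0>0$ absolute. Deleting the first two coordinates gives $Y\subset\mathbb R^{m-2}$ with
$$
|Y|\ge c_0\kappa_m,\qquad|y|^2\le1-\frac4m,\qquad|y-y'|^2\ge1-\frac1m\quad(y\ne y').
$$

*Centering the whole code.* Put $R=\sqrt{1-2/m}$, and let $x_*$ maximize
$$
H(x)=\sum_{y\in Y}(R-|x-y|)_+ .
$$
For large $m$ we have $H(x_*)\ge H(0)\ge|Y|/m>1$. Since $H=R<1$ on $Y$, the point $x_*$ is not in $Y$. The set $Y'=\{y\in Y:|y-x_*|<R\}$ has at least $|Y|/m$ elements.

The function $\sum_{y\in Y'}(R-|x-y|)$ is at most $H$ and equals it at $x_*$. Its gradient therefore vanishes there. So the unit vectors $u_y=(y-x_*)/|y-x_*|$, $y\in Y'$, sum to zero. By (C.1), their squared pairwise distances are at least $1+1/m$. Their distances are thus at least $1+1/(3m)$.

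*Forming blocks.* Divide these vectors at random into $\lfloor|Y'|/b\rfloor$ blocks of size $b$, discarding the remainder. Two vectors drawn without replacement have nonpositive expected inner product. The mean $\bar u$ of a block therefore satisfies $\mathbb E|\bar u|^2\le1/b$. By Markov's inequality, some division has $|\bar u|^2\le2/b$ for at least half of the blocks. Keep those.

*Centering each block.* For one such block, let $J(x)=b^{-1}\sum_u|u-x|$, and put $\varepsilon=40/\sqrt b=1/(24m)$. If $|x|=\varepsilon$, then
$$
|u-x|-1+\langle u,x\rangle=\frac{|x|^2-\langle u,x\rangle^2}{|u-x|+1-\langle u,x\rangle}\ge\frac{|x|^2-\langle u,x\rangle^2}{3}.
$$
At most two vectors of the block lie within $30^\circ$ of the line through $x$. For the others, the right side is at least $\varepsilon^2/12$. Hence
$$
J(x)\ge1-\varepsilon\sqrt{2/b}+\frac{\varepsilon^2}{24}>1=J(0).
$$
So $J$ has a critical point $p$ with $|p|<\varepsilon$.

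Replace each $u$ in the block by $(u-p)/|u-p|$. The block now sums to zero, and each vector has moved by at most $2\varepsilon$. All pairwise distances, within and between blocks, remain at least $1+1/(3m)-4\varepsilon=\rho$. Discard one block if their number is odd. The number left is at least a constant times $\kappa_m/(mb)$. ∎

**One metric for countably many banks.** Take any sequence of data for Lemma C.1 and a sequence of disjoint round balls $D_j\subset S^m$. Choose admissible bandwidths $h_j\to0$, with $10h_j$ less than the radius of $D_j$. Apply the lemma at the center of $D_j$, with a change of metric $\sigma_j$ satisfying $\|\sigma_j\|_{C^{j+k}}\le\varepsilon2^{-j}$.

The sum $g=g_{\rm round}+\sum_j\sigma_j$ is smooth. It lies in any given $C^\infty$ neighborhood of the round metric if $k$ is large and $\varepsilon$ is small. The energy and pairwise distances of the $j$th bank depend only on the metric in $D_j$. Hence all the conclusions hold for this one metric.

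**Proof of Theorem 1(b).** Use the code of Lemma C.2 for every $j$, alternating the two energies. Since $\rho\sqrt{1-b^{-2}}>1$, we may take $\rho'=1$, so the banks are isolated. Each has $N=2\ell b+1\le\kappa_m+1$ patterns. The number of novel memories per pattern is at least
$$
\frac{4^\ell}{(2\ell+1)(2\ell b+1)}\ge2^\ell
$$
for large $m$, because $\ell$ grows exponentially in $m$ and $b$ polynomially. ∎

**Proof of Theorem 3(b).** Since $m-2\ge2$, for every $\ell$ there are $2\ell$ distinct antipodal pairs of unit vectors in $\mathbb R^{m-2}$. They form a balanced code with $b=2$. List each pair $(\ell,T)$ infinitely often in the construction above. For $N=4\ell+1$, we have $\binom{2\ell}{\ell}\ge4^\ell/(2\ell+1)\ge2^{N/2}/N$. ∎

**Proof of Proposition 2.** We may assume $\tau\ge0.7$. Draw $2\ell$ independent uniform sign vectors in $\mathbb R^{m-2}$ and normalize them. By Hoeffding's inequality, a given pair has $|\langle u,u'\rangle|>1/4$ with probability at most $2e^{-(m-2)/32}$. A union bound gives a choice with no such pair. The blocks $\{u,-u\}$ then form a balanced code with $\rho=\sqrt{3/2}$. Both $\sqrt{(3/2)(35/36)}$ and $\sqrt{1.49}$ exceed $1.2$, so Lemma C.1 applies with $\rho'=1.2$. ∎

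## Appendix D. Proofs of the upper bounds

**Proof of Theorem 1(a).** By (C.1), nonzero points of the closed unit ball with pairwise distances at least one have directions forming a kissing configuration. So any $\kappa_m+2$ points of that ball include two at distance less than one. By compactness, they include two at distance at most $1-\eta_m$, for some $\eta_m>0$.

Exponential maps are uniformly $(1+O(h^2))$-Lipschitz on tangent balls of radius $h$. For small $h$, every active set of an isolated bank therefore has at most $\kappa_m+1$ elements.

Call two patterns neighbors if their distance is below $2h$, and count a pattern as its own neighbor. The balls of radius $h/2$ about the neighbors of $\xi_i$ are disjoint and lie in $B_{5h/2}(\xi_i)$. Comparing volumes shows that there are at most $6^m$ neighbors for small $h$.

A nonempty active set can be listed as one pattern followed by $\kappa_m$ of its neighbors, with repetition allowed. By (F2), $N^T_{\rm tot}\le N6^{m\kappa_m}$.

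A memory at which $\xi_i$ is active is also a memory of the bank formed by the neighbors of $\xi_i$. On the round sphere, (F3) bounds the number of these by $(6^m)^{m+1}$. Summing over $i$ gives the second bound. ∎

For the remaining bounds, write $\Sigma_i$ for the sphere of radius $h$ about $\xi_i$.

**Lemma D.1 (Counting active sets).** Suppose the normals of the spheres through any point are linearly independent. Let $c_J$ be the number of components of $\bigcap_{j\in J}\Sigma_j$. Then at most $\sum_{J\ne\varnothing}2^{|J|}c_J$ active sets occur off the spheres.

**Proof.** Let $C_A\ne\varnothing$ be the open set of points off the spheres with active set $A$. Since $\mathcal M$ is connected, $\overline{C_A}$ meets a sphere. Choose a point of $\overline{C_A}$ on the largest possible number of spheres, indexed by $J$. Let $\Gamma$ be its component in $\bigcap_{j\in J}\Sigma_j$.

By maximality, a point of $\Gamma\cap\overline{C_A}$ lies on no further sphere, so its active set is $A\setminus J$. The same holds at nearby points of $\Gamma$. By independence of the normals, those points also lie in $\overline{C_A}$. Thus $\Gamma\cap\overline{C_A}$ is open and closed in $\Gamma$, and equals $\Gamma$. So $(J,\Gamma)$ determines $A\setminus J$, leaving $2^{|J|}$ choices for $A$. ∎

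The independence hypothesis costs nothing. By parametric transversality, an arbitrarily small movement of the patterns achieves it. A small enough movement preserves every active set that occurs off the spheres.

**Lemma D.2 (Two spheres).** Suppose $4h<\operatorname{inj}(g)$. The intersection of two spheres with distinct centers has at most two points if $m=2$, and at most one component if $m=3$.

**Proof.** We may assume $d(\xi_1,\xi_2)\le2h$. Then $d(\cdot,\xi_2)^2$ is smooth on $\Sigma_1$. At a critical point $x=\exp_{\xi_1}(hv)$, the vector $\log_x\xi_2$ is radial. Hence $\xi_2=\exp_{\xi_1}(sv)$ with $|s|\le4h$, which determines $v$ up to sign.

The only critical points are therefore one maximum and one minimum. Gradient flow identifies their complement with the product of an open interval and any intermediate level set. This complement has two components if $m=2$ and one if $m=3$. The claim follows. ∎

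**Proof of Theorem 4(a).** By (F2) and Lemmas D.1 and D.2, $N^T_{\rm tot}\le2N+8\binom N2\le4N^2$. ∎

**Lemma D.3 (Three spheres).** On a fixed closed three-manifold, for all small $h$, any three spheres of radius $h$ with distinct centers share at most two points.

**Proof.** The estimates must stay uniform when centers nearly coincide. Use normal coordinates at $\xi_1$, rescaled by $1/h$. In these coordinates,
$$
\frac{d(x,\xi)^2}{2h^2}=\frac{|x-\xi|^2}{2}+e(x,\xi),\qquad e(x,0)=0 .
$$
Before rescaling, the error is smooth and its Taylor polynomial of degree two at $(0,0)$ vanishes. By compactness, $\|e\|_{C^4}=O(h)$ on $\{|x|,|\xi|\le3\}$, uniformly in $\xi_1$.

Suppose a common point exists, and label the centers so that $0<|\xi_3|\le|\xi_2|\le2$. Every common point $x$ has $|x|=1$, and the function
$$
f_x(\xi)=\tfrac12|\xi|^2-\langle x,\xi\rangle+e(x,\xi)
$$
vanishes at $0$, $\xi_2$ and $\xi_3$.

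Write $\xi_3=a\xi_2+v$ with $v\perp\xi_2$ and $|a|\le1$. Put $D=|a(1-a)|\,|\xi_2|^2$, and define
$$
L_1\phi=\phi(\xi_2)-\phi(0),\qquad L_2\phi=\phi(\xi_3)-a\phi(\xi_2)-(1-a)\phi(0).
$$
The mean value theorem and the remainder formula for linear interpolation give
$$
|L_1\phi|\le|\xi_2|\,\|\phi\|_{C^2},\qquad|L_2\phi|\le(|v|+D)\,\|\phi\|_{C^2}. \tag{D.1}
$$
At a common point,
$$
0=L_2f_x=\tfrac12\bigl(|v|^2-a(1-a)|\xi_2|^2\bigr)-\langle x,v\rangle+L_2e(x,\cdot).
$$
Since $|v|\le2$, this gives $D/2\le2|v|+O(h)(|v|+D)$. Hence $D\le5|v|$ for small $h$. In particular $v\ne0$, since otherwise $a\in\{0,1\}$ and two centers coincide.

Choose orthonormal coordinates whose first two axes point along $\xi_2$ and $v$. Define
$$
H(x)=\Bigl(x_1-\frac{L_1e(x,\cdot)}{|\xi_2|},\ \ x_2-\frac{L_2e(x,\cdot)}{|v|},\ \ x_3\Bigr).
$$
Applying (D.1) to the $x$-derivatives of $e$ shows that $\|H-\mathrm{id}\|_{C^2}=O(h)$ on $\{|x|\le3\}$. For small $h$, the map $H$ is an embedding, and $|H^{-1}|^2$ is strictly convex on the ball of radius two.

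The equations $L_1f_x=L_2f_x=0$ fix the first two coordinates of $H(x)$. All common points therefore map to one chord of that ball. A strictly convex function takes the value one at most twice on a chord. ∎

**Proof of Theorem 3(a).** For $m=3$, Lemmas D.1–D.3 bound the number of active sets off the spheres by
$$
2N+4\binom N2+16\binom N3\le3N^3 .
$$
For $m<3$, place the bank in one slice of the product of $\mathcal M$ with a flat torus of dimension $3-m$. This preserves every active set, so the same bound holds. Now apply (F1) and (F2). ∎

## Appendix E. A switchboard in dimension three

We join two families of hyperbolic geodesics that agree to second order. One family ends on the arc $\gamma$, and the other on a curve of switches.

**Proof of Theorem 4(b).**

*Two families of geodesics.* Use the hyperboloid model of $(\mathbb H^3,g_0)$, with orthonormal basis $e_0,\dots,e_3$ and $e_0$ timelike. Put $x_0=e_0$, $c(r)=e_0\cosh r+e_3\sinh r$, and $\mu=\coth h$. Define infinitesimal isometries by
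$$
Xe_0=e_1,\quad Xe_1=e_0+\mu e_3,\quad Xe_2=0,\quad Xe_3=-\mu e_1,
$$
$$
Ye_0=Ye_1=0,\quad Ye_2=-e_3,\quad Ye_3=e_2 .
$$
Then
$$
Xc(r)=(\cosh r-\mu\sinh r)\,e_1,\qquad Yc(r)=(\sinh r)\,e_2 . \tag{E.1}
$$
In particular, $Xc(h)=0$ and $Yc(0)=0$. Set
$$
\gamma(t)=e^{tX}x_0,\qquad\xi(u)=e^{uY}c(h),
$$
$$
\Psi_1(r,t,u)=e^{tX}e^{uY}c(r),\qquad\Psi_2(r,t,u)=e^{uY}e^{tX}c(r).
$$
Both maps are unit-speed geodesics in $r$. We have $\Psi_1(0,t,u)=\gamma(t)$ and $\Psi_2(h,t,u)=\xi(u)$.

In each family, $\partial_t$ and $\partial_u$ are restrictions of Killing fields, so their inner products with $\partial_r$ are constant in $r$. For $\Psi_1$ at $r=0$, we have $\partial_u=0$, $\partial_t=e^{tX}e_1$, and
$$
\partial_r=e^{tX}(e_3\cos u+e_2\sin u). \tag{E.2}
$$
For $\Psi_2$ at $r=h$, we have $\partial_t=0$ and $\partial_u=(\sinh h)\,e^{uY}e_2$, while $e^{tX}c'(h)\perp e_2$. Hence $\partial_r$ is perpendicular to $\partial_t$ and $\partial_u$ throughout both families.

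*Joining the families.* Write $\varrho=\sqrt{t^2+u^2}$. By (E.1), $XYc=YXc=0$, so $\Psi_1-\Psi_2=O(\varrho^3)$.

Put $L=\min\{h,1\}$. Choose a smooth $\chi(r)\in[0,1]$, depending only on $L$, that vanishes for $r\le L/3$ and equals one for $r\ge2L/3$. Let $\Phi$ be $(1-\chi)\Psi_1+\chi\Psi_2$, rescaled onto the hyperboloid. By (E.1), $\Phi$ is a coordinate chart for $L/4<r<3L/4$ and small $\varrho$.

Since $\Phi=\Psi_1+O(\varrho^3)$, the components of $g_0$ in this chart satisfy
$$
g_{rr}-1=O(\varrho^3),\qquad g_{rt},\,g_{ru}=O(\varrho^2).
$$
The isometry negating $e_1$ and $e_2$ sends $\Phi(r,t,u)$ to $\Phi(r,-t,-u)$. So $g_{rt}$ and $g_{ru}$ are odd under $(t,u)\mapsto(-t,-u)$, and are in fact $O(\varrho^3)$. The smooth tensor
$$
Q=(g_{rr}-1)\,dr^2+2g_{rt}\,dr\,dt+2g_{ru}\,dr\,du
$$
is therefore $O(\varrho^3)$. It vanishes unless $L/3<r<2L/3$.

Fix a smooth $\psi$ equal to one on the unit disc and supported in the disc of radius two. Define
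$$
g_1=g_0-\psi(t/\eta,u/\eta)\,Q .
$$
Then $\|g_1-g_0\|_{C^2}=O(\eta)$. Choose $\eta$ so small that all sectional curvatures are within $\delta/2$ of $-1$ and lengths change by a factor below $3/2$.

For $\varrho<\eta$ we have $g_1(\partial_r,\cdot)=dr$ in the chart, so the $r$-lines there are unit-speed geodesics. Their continuations for $r\le L/4$ and $r\ge3L/4$ are hyperbolic geodesics. For small $\eta$ these continuations avoid the perturbation, because $|d^{g_0}(x_0,\Psi_i)-r|\le|t|$. Thus $r\mapsto\Phi(r,t,u)$ is a $g_1$-geodesic of length $h$ from $\gamma(t)$ to $\xi(u)$, with initial direction (E.2).

For $h\ge1$, the perturbation depends on $h$ only through $\mu\in[1,\coth1]$. It does so smoothly, and the chart stays nondegenerate on this compact interval. So one value of $\eta$ works for all $h\ge1$.

*Passing to a closed manifold.* Finitely generated linear groups are residually finite (Malcev, 1940). A closed hyperbolic three-manifold therefore has finite covers of arbitrarily large injectivity radius. Perform the construction inside one whose injectivity radius exceeds $20h+20$. In negative curvature, the injectivity radius is half the length of the shortest noncontractible loop. It thus exceeds $10h+10$ for $g_1$ and all nearby metrics. In particular, the geodesics just constructed are minimizing.

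*Switches and anchors.* Fix a small $a\in(0,\eta/4)$ with $p:=(1+2\cos a)/3>\max\{\tau,0.9\}$. The solutions of
$$
e^{iu_1}+e^{iu_2}+e^{iu_3}=3p
$$
near $(-a,0,a)$ form a smooth curve with tangent $(1,-2\cos a,1)$. Take $2\ell$ equally spaced points on a fixed short arc of this curve. Their $6\ell$ coordinates lie in $(-\eta/2,\eta/2)$ and differ pairwise by at least a constant times $1/\ell$.

Use the triples $\{\xi(u_1),\xi(u_2),\xi(u_3)\}$ as blocks, and restrict $\gamma$ to $|t|<\eta/2$. The geodesic pull is $F(x,\xi)=2h^{-2}\log_x\xi$. By (E.2), every block has total pull
$$
V(t)=\frac{6p}{h}\,e^{tX}e_3 .
$$

Fix $\varepsilon>0$ with $p^2+\varepsilon^2<1$, and let $\varepsilon_1,\dots,\varepsilon_{3\ell}$ be equally spaced from $-\varepsilon$ to $\varepsilon$. Take the anchors
$$
z_i=\exp^{g_1}_{x_0}\bigl(h(-pe_3+\varepsilon_ie_1)\bigr).
$$
Their pulls at $x_0$ sum to $-\ell V(0)$. Conditions (S1)–(S4) now hold, and all $9\ell$ patterns are at distance at least $ph>\tau h$ from $x_0$. Proposition 6 gives $\binom{2\ell}{\ell}$ novel memories for a metric whose curvatures remain within $\delta$ of $-1$.

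*Isolation.* Let $h\ge1$. Seen from $x_0$, any two patterns form an angle $\omega\ge c_2/\ell$, where $c_2>0$ depends only on $\delta$ and $\tau$. Their distances from $x_0$ lie in $[0.9h,h]$. By the injectivity bound, their mutual distance $d$ can be computed in the universal cover. The curvature of $g_1$ is at most $-1/4$, so comparison with the hyperbolic law of cosines gives
$$
\cosh(d/2)\ge\sinh^2(0.45h)\,(1-\cos\omega)\ge c_3\,e^{0.9h}/\ell^2 .
$$
The right side exceeds $\cosh(h/2)$ once $h\ge C\log N$, for a suitable $C=C(\delta,\tau)\ge1$. The bank is then isolated for $g_1$. It remains so when the perturbation from Proposition 6 is small enough. ∎

## References

- Améndola, C., Engström, A., and Haase, C. (2020). Maximum number of modes of Gaussian mixtures. *Information and Inference* 9. arXiv:1702.05066.
- Balasubramanian, K. and Shi, Z. (2026). Intrinsic associative memory on Riemannian manifolds: curvature, capacity, and emergent modes. arXiv:2609.35948.
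- Do, D., Bhusal, G., Miller, K., Merkurjev, E., and Wojtowytsch, S. (2026). VC-dimension and generalization in geometric machine learning with applications to active learning. arXiv:2611.13337.
- Ehrlich, P. E. (1974). Continuity properties of the injectivity radius function. *Compositio Mathematica* 29.
- Erdős, P. (1960). On sets of distances of $n$ points in Euclidean space. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 5.
- Hoover, B., Shi, Z., Balasubramanian, K., Krotov, D., and Ram, P. (2025). Dense associative memory with Epanechnikov energy. *NeurIPS*. arXiv:2506.10801.
- Kabatiansky, G. A. and Levenshtein, V. I. (1978). Bounds for packings on a sphere and in space. *Problems of Information Transmission* 14.
- Kaloshin, V. Yu. (2000). Generic diffeomorphisms with superexponential growth of number of periodic orbits. *Communications in Mathematical Physics* 211.
- Klingenberg, W. and Takens, F. (1972). Generic properties of geodesic flows. *Mathematische Annalen* 197.
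- Malcev, A. I. (1940). On isomorphic matrix representations of infinite groups. *Matematicheskii Sbornik* 8.
- Sakai, T. (1983). On continuity of injectivity radius function. *Mathematical Journal of Okayama University* 25.
- Van Dessel, G. and Glineur, F. (2025). Global and local approaches for the minimization of a sum of pointwise minima of convex functions. arXiv:2501.19372.
- Wu, D., Hung, Y.-C., Yuille, B., Fitzgerald, J. E., and Liu, H. (2026). Hyperbolic neural population geometry benefits computation. arXiv:2606.10238.
- Wyner, A. D. (1965). Capabilities of bounded discrepancy decoding. *Bell System Technical Journal* 44.
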